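# A note on the limits of FPTAS for common due date weighted tardiness: NP-hardness and conditional lower bounds with weights 1, 2, …, n

Claude

*Autonomous unpublished manuscript*

**keywords:** Scheduling problem; Approximation scheme; Conditional lower bound

## 1 Introduction

A set $J$ of $n$ jobs is to be processed on one machine without preemption. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$, and all jobs share an integer due date $d\ge 0$. A schedule $S$ is an ordering of the jobs, processed from time zero without idle time. Writing $C_j^S$ for the completion time of job $j$ and $(a)^+=\max\{a,0\}$, we wish to minimize

$$T(S)=\sum_{j\in J}w_j(C_j^S-d)^+ .$$

Let $P=\sum_j p_j$, $W=\sum_j w_j$ and $\omega=\max_j w_j$, and let $h\le\omega$ be the number of distinct weights. For $0<\varepsilon<1$, a schedule is *$(1+\varepsilon)$-approximate* if its value is at most $1+\varepsilon$ times the optimum.

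Yuan [17] proved that the problem is NP-hard, and Lawler–Moore [13] solved it in $\mathrm O(n^2d)$ time. The development of fully polynomial-time approximation schemes (FPTAS) has largely concerned the weights. The scheme of Kolliopoulos–Steiner [12] is fully polynomial when the weights are polynomially bounded, and that of Kellerer–Strusevich [9] depends on them through a factor $\log W$. Kabasawa–Murata–Shigeno [7] removed this factor, reaching $\mathrm O((n^7/\varepsilon^3)\log n\log(n/\varepsilon))$ time. They also gave an $\mathrm O((n^5/\varepsilon^3)\log PW\log P\log W)$ scheme, which gains speed by depending on the numbers. Later, Kacem [8] obtained a strongly polynomial scheme that is linear in $1/\varepsilon$ (see also [10]).

This raises the question of how much more can be gained by letting the running time depend on the weights. For closely related problems, a polynomial dependence on $W$ eliminates $\varepsilon$ altogether. The weighted number of tardy jobs on one machine and the total weighted completion time on two machines can both be minimized exactly in $\mathrm O(nW)$ time [13, 14]. The lower bounds of Jansen–Kahler [5] for those problems accordingly use weights as large as the processing times. For our problem with polynomially bounded weights, to our knowledge, not even NP-hardness was known.

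We answer the question as follows.

- The problem is NP-hard even if $w_j=j$ for $j=1,\dots,n$ (Theorem 7).
- Under the Strong Exponential Time Hypothesis (SETH), for no constant $\delta>0$ can a $(1+\varepsilon)$-approximate schedule be found in $2^{\mathrm o(\sqrt W)}(P+1/\varepsilon)^{1-\delta}$ time, even if $w_j=j$ (Theorem 8). Thus, under SETH, the exponent 3 of $1/\varepsilon$ in [7] can be lowered to 1 and no further, even if an arbitrary polynomial in $n$, $W$ and $\log P$ is allowed.
- The threshold $\sqrt W$ is sharp, since the problem can be solved exactly in $2^{\mathrm O(\sqrt W)}$ time (Theorem 10).
- The lower bound also holds with $2^{\mathrm o(\omega)}$ in place of $2^{\mathrm o(\sqrt W)}$, and this is sharp up to a logarithmic factor in the exponent. For every fixed $\delta\in(0,1)$ we give a scheme running in $(2\omega)^{\mathrm O(h)}n^4\varepsilon^{-\delta}$ time (Theorem 15).

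Running times count arithmetic operations, including rounding, on numbers whose length is polynomial in the input length.

Section 2 collects the known facts that we need. Section 3 constructs the hard instances, and Section 4 gives the algorithms.

## 2 Previous Work

For $L\subseteq J$, write $p(L)$ and $w(L)$ for its total processing time and total weight. Put $D=P-d$. We assume $D>0$, as otherwise every schedule has value zero. If $t_j$ is the total processing time of the jobs after $j$, then the *lateness* $C_j^S-d$ of $j$ equals $D-t_j$, and

$$T(S)=\sum_{j\in J}w_j(D-t_j)^+ . \tag{1}$$

A job is *tardy* if its lateness is positive, and *early* otherwise.

*Smith's order* sorts the jobs by nondecreasing $p_j/w_j$, with ties broken in a fixed way. For a job $s$ and a set $L\subseteq J\setminus\{s\}$, let $S(s,L)$ be a schedule that ends with $s$ followed by $L$ in Smith's order. We call $(s,L)$ an *optimal pair* if $S(s,L)$ is optimal and $0<D-p(L)\le p_s$. The second condition says that $s$ is the first tardy job. An optimal pair exists, because Smith's rule [16] applies to the jobs after the first tardy job of any optimal schedule.

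The next two lemmas are standard, and we include their short proofs.

**Lemma 1 (cf. [15])** *If $p_i\le p_j$, $w_i\ge w_j$ and $j$ precedes $i$, then interchanging $i$ and $j$ does not increase $T$.*

**Proof.** Let $C_j<C_i$ be the completion times before the interchange. Afterwards, $i$ completes by $C_j$, job $j$ completes at $C_i$, and no other job is delayed. The change in value is at most $(w_i-w_j)\big((C_j-d)^+-(C_i-d)^+\big)\le0$. ∎

**Lemma 2** *Any two sets of $\omega$ jobs each contain nonempty subsets of equal total weight. This weight is at most $\omega^2$.*

**Proof.** Order both sets, and let $0=\alpha_0<\dots<\alpha_\omega$ and $0=\beta_0<\dots<\beta_\omega$ be their prefix weights, with $\alpha_\omega\le\beta_\omega$. For each $i$, let $j(i)$ be the least index with $\beta_{j(i)}\ge\alpha_i$. The $\omega+1$ differences $\beta_{j(i)}-\alpha_i$ lie in $\{0,\dots,\omega-1\}$, so two coincide. Hence $\beta_{j(i')}-\beta_{j(i)}=\alpha_{i'}-\alpha_i>0$ for some $i<i'$. ∎

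Subset Sum asks, for positive integers $a_1,\dots,a_k\le B$, whether $\sum_i a_iy_i=B$ for some $y\in\{0,1\}^k$. It is NP-complete. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in $\mathrm O(2^{cN})$ time. SETH asserts that for every $c<1$ there is an $r$ such that $r$-SAT cannot be solved in $\mathrm O(2^{cN})$ time.

**Lemma 3** *(a) ([1]) Under SETH, for every $\delta>0$ there is a $\gamma>0$ such that Subset Sum cannot be solved in $\mathrm O(2^{\gamma k}B^{1-\delta})$ time.*

*(b) ([4, 6]) Under ETH, there is a $\gamma>0$ such that Subset Sum cannot be solved in $\mathrm O(2^{\gamma k}B^{\gamma})$ time.*

Part (b) follows from the sparsification lemma of [4] and the textbook reduction from 3-SAT, in which $k$ and $\log B$ are linear in the number of variables and clauses.

## 3 Lower Bounds

The weights $1,\dots,n$ carry no information, so a Subset Sum instance must be encoded in the processing times and the due date alone. We first exhibit an instance with exponentially many optimal sets of tardy jobs. We then perturb it so that choosing among these sets amounts to Subset Sum.

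Fix $k\ge1$ and put $m=2k$. The *base instance* has jobs $q=1,\dots,2m$, where job $q$ has processing time $q$ and weight $q+2$. Its due date is $m^2+k$, half the total processing time, so its value of $D$ is $\bar D=m^2+k$. We denote its objective by $\bar T$. A schedule is *regular* if its last $m$ jobs $q_1,\dots,q_m$, listed in processing order, satisfy

$$q_l\in\{2l-1,\,2l\}\quad(l=1,\dots,m),\qquad q_1+\dots+q_m=\bar D .$$

Regular schedules exist: take $q_l=2l$ for exactly $k$ indices $l$.

**Lemma 4** *The optimal schedules of the base instance are exactly the regular schedules.*

**Proof.** In any schedule, let $z_i$ be the amount of processing that the $i$th job from the end receives after the due date. The $z_i$ are nonnegative integers with sum $\bar D$. The $i$th job from the end has tardiness $\sum_{i'\ge i}z_{i'}$ and weight at least $z_i+2$. Therefore

$$\bar T(S)\ \ge\ \sum_i(z_i+2)\sum_{i'\ge i}z_{i'}\ =\ \frac{\bar D^2}{2}+\sum_i\Big(\frac{z_i^2}{2}+2iz_i\Big), \tag{2}$$

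with equality if and only if no job is processed partly before and partly after the due date.

Put $\mu_i=2(m-i)+\frac32$. Since $\sum_i z_i$ is fixed, the right side of (2) equals $\frac12\sum_i(z_i-\mu_i)^2$ plus a constant. Consider each square as a function of a nonnegative integer $z_i$. For $i>m$ we have $\mu_i<0$, and the unique minimizer is $0$. For $i=m+1-l$ with $1\le l\le m$, we have $\mu_i=2l-\frac12$, and the minimizers are $2l-1$ and $2l$.

Minimizing every square gives a lower bound on $\bar T(S)$ that does not depend on $S$. A schedule attains it if and only if (2) is tight and every $z_i$ is a minimizer, that is, if and only if it is regular. ∎

Let $\bar T^*$ be the common value of the regular schedules. Given a Subset Sum instance $(a_1,\dots,a_k,B)$, put $n=4k+2$ and $M=3n^5B$. For $i=1,\dots,k$, define $c_i=4i^2-3i$ and

$$\pi^i_q=\begin{cases}-q&\text{if } q\le 4i-2,\\ c_i&\text{if } q\in\{4i-1,\,4i\},\\ 0&\text{if } q>4i.\end{cases}$$

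The *perturbed instance* has the same $4k$ jobs and weights as the base instance. Its processing times and due date are given by

$$p_q=Mq+\sum_{i=1}^k a_i\pi^i_q,\qquad D=M\bar D-B,\qquad d=\sum_q p_q-D .$$

Since $\sum_q|\pi^i_q|=16i^2-12i+1\le n^2$, we have $B+\sum_q|p_q-Mq|\le n^3B$. Thus $0<p_q\le nM$, $D>0$ and $d>0$. The total weight is at most $n^2$, so (1) gives

$$|T(S)-M\bar T(S)|\le n^5B\quad\text{for every schedule } S. \tag{3}$$

Regularity is a property of the job order, and we keep the term for the perturbed instance. For a regular schedule, define the integers

$$Q_l=q_1+\dots+q_l\quad(l=0,\dots,m),\qquad y_i=Q_{2i-1}-c_i\quad(i=1,\dots,k).$$

Every $y\in\{0,1\}^k$ arises from a regular schedule. Indeed, taking $q_{2i-1}=4i-3+y_i$ and $q_{2i}=4i-y_i$ gives $Q_{2i}=4i^2+i$ and $Q_{2i-1}=c_i+y_i$.

For any integer $z$, write $\binom z2=z(z-1)/2$. This number is nonnegative and vanishes exactly when $z\in\{0,1\}$.

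**Lemma 5** *There is an integer $K$, computable in polynomial time, such that every regular schedule $S$ of the perturbed instance satisfies*

$$T(S)\ \ge\ K+\sum_{i=1}^k a_i\binom{y_i}{2}+\Big|\sum_{i=1}^k a_iy_i-B\Big| ,$$

*with equality if $\sum_i a_iy_i=B$.*

**Proof.** Let $g=D-\sum_l p_{q_l}$ be the lateness of the job just before $q_1$. Since $\sum_l\pi^i_{q_l}=-Q_{2i-1}+c_i=-y_i$, we have

$$g=\sum_i a_iy_i-B .$$

Let $A$ be the total weighted lateness of $q_1,\dots,q_m$. Tardiness is never less than lateness, and the job before $q_1$ has weight at least 2. Hence

$$T(S)\ge A+2g^+=(A+g)+|g| .$$

If $g=0$, the tardy jobs are exactly $q_1,\dots,q_m$, and equality holds. It remains to compute $A+g$.

The jobs $q_1,\dots,q_l$ have total weight $Q_l+2l$. Collecting the coefficient of each processing time, we get

$$A+g=D(\bar D+2m+1)-\sum_{l=1}^m p_{q_l}(Q_{l-1}+2l-1).$$

In the base instance, the corresponding expression equals $\bar T^*$. Substituting the definitions of $D$ and $p_q$ therefore gives

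$$A+g=M\bar T^*-B(\bar D+2m+1)+\sum_i a_iE_i,$$

where

$$E_i=\sum_{l=1}^{2i-1}q_l(Q_{l-1}+2l-1)-c_i(Q_{2i-1}+4i-1).$$

The equation $(q_l-2l+1)(q_l-2l)=0$ can be rewritten as $(2l-1)q_l=\binom{q_l}2+\binom{2l}2$. It follows that

$$q_l(Q_{l-1}+2l-1)=\binom{Q_l}{2}-\binom{Q_{l-1}}{2}+\binom{2l}{2},$$

so the sum in $E_i$ telescopes. Using $\binom Q2-cQ=\binom{Q-c}2-\binom{c+1}2$, we obtain

$$E_i=\binom{y_i}{2}+b_i,\qquad b_i=\sum_{l=1}^{2i-1}\binom{2l}{2}-\binom{c_i+1}{2}-(4i-1)c_i .$$

The numbers $b_i$ do not depend on $S$. The lemma follows with $K=M\bar T^*-B(\bar D+2m+1)+\sum_i a_ib_i$. ∎

**Lemma 6** *From a Subset Sum instance one can construct, in polynomial time, a scheduling instance with $n=4k+2$ jobs, weights $1,\dots,n$ and $P\le 3n^7B$, together with an integer $K'\le3n^9B$. Its optimal value is $K'$ if the Subset Sum instance is solvable, and at least $K'+1$ otherwise.*

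**Proof.** Consider the perturbed instance first. Lemma 5 and (3), applied to any regular schedule, give $K\le M\bar T^*+n^5B$. If $S$ is not regular, Lemma 4 and (3) give

$$T(S)\ge M(\bar T^*+1)-n^5B>K .$$

If $S$ is regular, Lemma 5 gives $T(S)\ge K$, with equality if and only if $y\in\{0,1\}^k$ and $\sum_i a_iy_i=B$. Every 0-1 vector $y$ occurs. Thus the optimum is $K$ in the solvable case and at least $K+1$ otherwise.

The weights used so far are $3,\dots,n$. Add two jobs of processing time $nM$, with weights 2 and 1, and keep $d$ unchanged. By Lemma 1, some optimal schedule ends with these two jobs in this order. They contribute the constant $3D+4nM$, where $D$ refers to the perturbed instance. Put $K'=K+3D+4nM$. Finally, $P\le n^2M=3n^7B$, and $K'$ is at most the optimum, which is at most $WP\le3n^9B$. ∎

Numbering the jobs by weight, we obtain our first result.

**Theorem 7** *Minimizing total weighted tardiness on one machine with a common due date is NP-hard even if $w_j=j$ for all $j$. In particular, unless $\mathrm P=\mathrm{NP}$, no exact algorithm runs in time polynomial in $n$, $W$ and $\log P$.* ∎

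The reduction uses only $\mathrm O(k)$ jobs, and both $P$ and $K'$ are within a factor $k^{\mathrm O(1)}$ of $B$. It therefore preserves the exponent of $B$ in Lemma 3.

**Theorem 8** *Consider algorithms that, given $\varepsilon$ and an instance with $w_j=j$ for all $j$, find a $(1+\varepsilon)$-approximate schedule.*

*(a) Under SETH, for every $\delta\in(0,1)$ there is a $\gamma>0$ such that no such algorithm runs in $\mathrm O\big(2^{\gamma n}(P+1/\varepsilon)^{1-\delta}\big)$ time.*

*(b) Under ETH, there is a $\gamma>0$ such that no such algorithm runs in $\mathrm O\big(2^{\gamma n}(P+1/\varepsilon)^{\gamma}\big)$ time.*

**Proof.** Run the algorithm on the instance of Lemma 6 with $\varepsilon=1/(4n^9B)$. Since $(1+\varepsilon)K'<K'+1$, the returned schedule has value $K'$ if and only if the Subset Sum instance is solvable. We have $P+1/\varepsilon\le7n^9B$. The reduction, and each arithmetic operation, takes time polynomial in $k$ and $\log B$.

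In case (a), this solves Subset Sum in $\mathrm O(2^{5\gamma k}B^{1-\delta/2})$ time. In case (b), it does so in $\mathrm O(2^{5\gamma k}B^{2\gamma})$ time. For sufficiently small $\gamma$, these bounds contradict the respective parts of Lemma 3. ∎

On these instances $n=h=\omega=\Theta(\sqrt W)$, so Theorem 8 gives the lower bounds stated in Section 1. It also applies to exact algorithms. Under SETH, for example, the factor $d$ in the running time of Lawler–Moore cannot be replaced by $d^{1-\delta}$, even at the cost of a polynomial in $W$.

## 4 Algorithms for Small Weights

We now show that the dependence on the weights in Theorem 8 cannot be raised much. Throughout this section the jobs are indexed in Smith's order.

The *profile* of a set of jobs is the $h$-dimensional vector that counts its jobs of each weight. For a job $s$ and the profile $x$ of a subset of $J\setminus\{s\}$, let $L_s(x)$ contain, for each weight $v$, the $x_v$ longest jobs of weight $v$ in $J\setminus\{s\}$.

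**Lemma 9** *If $(s,L)$ is an optimal pair and $x$ is the profile of $L$, then $S(s,L_s(x))$ is optimal.*

**Proof.** Suppose that an early job is strictly longer than a job of $L$ with the same weight. Interchanging them leaves their combined cost unchanged, delays no other job, and makes the tardy job $s$ finish strictly earlier. This contradicts optimality. Hence $L$ and $L_s(x)$ differ only in the choice among identical jobs. ∎

Each profile is a partition of an integer between $0$ and $W$, and an integer $N$ has at most $e^{\pi\sqrt{2N/3}}$ partitions. As $n\le W$, trying every $s$ and every profile gives the following algorithm. The lower bound is Theorem 8(b).

**Theorem 10** *The problem can be solved exactly in $2^{\mathrm O(\sqrt W)}$ time. Under ETH, it cannot be solved in $2^{\mathrm o(\sqrt W)}(n\log P)^{\mathrm O(1)}$ time.* ∎

When $\omega$ is much smaller than $n$, this enumeration may still try about $(n/h)^h$ profiles. We shall show that it suffices to search near profiles found by a dynamic program that ignores the due date. Exchanges of equal-sum subsets were used to bound prefix sums by Klein–Polak–Rohwedder [11] and by Bringmann–Hermelin–Koana–Shabtay [2], and the first half of the proof of Lemma 13 follows their idea. Here we must also control the jobs that an exchange moves across the due date, and pass from prefix sums to profiles.

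For $L\subseteq J$, define

$$W_j(L)=w(L\cap\{1,\dots,j\}),\qquad G(L)=\sum_{j\in L}p_jW_{j-1}(L).$$

The total weighted lateness of $L$ in $S(s,L)$ is $Dw(L)-G(L)$. Put $r_j=p_j/w_j$, and $\lambda_j=r_{j+1}-r_j\ge0$ for $j<n$. Summation by parts gives the familiar expressions (cf. [3])

$$p(L)=r_nw(L)-\sum_{j<n}\lambda_jW_j(L),\qquad 2G(L)=r_nw(L)^2-\sum_{j<n}\lambda_jW_j(L)^2-\sum_{j\in L}w_jp_j. \tag{4}$$

Let $\ell=\lfloor\log_2P\rfloor+1$, $H=\omega^2\ell$ and $R=32\omega^4\ell$. The algorithm performs the following steps for each job $s$, and returns the best schedule found.

**step 0** Set $\phi_0(0)=0$ and $\phi_0(U)=-\infty$ for $U\ne0$.

**step 1** For $j=1,\dots,n$, set $\phi_j=\phi_{j-1}$ if $j=s$. Otherwise compute

$$\phi_j(U)=\max\{\phi_{j-1}(U),\ \phi_{j-1}(U-w_j)+p_j(U-w_j)\}\qquad(U=0,\dots,W),$$

where negative arguments have value $-\infty$.

**step 2** For each $U$ with $\phi_n(U)>-\infty$, trace back a set $L'$ that maximizes $G$ among the subsets of $J\setminus\{s\}$ of weight $U$.

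**step 3** For each such $L'$, evaluate $S(s,L_s(x))$ for all profiles $x$ of subsets of $J\setminus\{s\}$ that differ from the profile of $L'$ by at most $R$ in every coordinate.

We first show that, in an optimal schedule, little weight completes shortly after the due date.

**Lemma 11** *Let $Y$ be a set of early jobs in an optimal schedule. The tardy jobs whose tardiness is at most $p(Y)$ have total weight at most $2\ell\,w(Y)$.*

**Proof.** Let $j$ have tardiness $t$ with $0<t\le p(Y)$. Move the jobs of $Y$ to immediately after $j$. Then $j$ and the jobs now preceding it are early, each job of $Y$ has tardiness at most $t$, and later jobs are unaffected. By optimality, the jobs up to and including $j$ originally cost at most $w(Y)t$.

Group the jobs in the statement by which of the intervals $[2^b,2^{b+1})$, $0\le b<\ell$, contains their tardiness. Applying the bound to the last job of a nonempty group shows that the group has weight at most $2w(Y)$. ∎

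**Lemma 12** *Let $(s,L)$ be an optimal pair, and let $X\subseteq L$ and $Y\subseteq J\setminus(L\cup\{s\})$ satisfy $w(X)=w(Y)\le\omega^2$. Put $\tilde L=(L\setminus X)\cup Y$ and $\Delta=p(Y)-p(X)$. Then*

$$G(\tilde L)-G(L)\le3H|\Delta| .$$

*If $\Delta=0$ and $G(\tilde L)\ge G(L)$, then $(s,\tilde L)$ is also an optimal pair.*

**Proof.** Put $U=w(L)=w(\tilde L)$ and $\tau=D-p(L)\in(0,p_s]$. The optimal value is $w_s\tau+DU-G(L)$. Let $\tilde S$ be a schedule that ends with $X$, then $s$, then $\tilde L$ in Smith's order. In $\tilde S$, job $s$ has lateness $\tau-\Delta$ and starts by time $d-\Delta$. The jobs before $X$ finish by $d-\Delta-p(X)=d-p(Y)$, so they are early.

If $\Delta\le0$, then $s$ and all of $\tilde L$ are tardy, and

$$T(\tilde S)\le w(X)|\Delta|+w_s(\tau+|\Delta|)+DU-G(\tilde L).$$

Comparing with the optimal value gives $G(\tilde L)-G(L)\le2\omega^2|\Delta|$. For $\Delta=0$, the same comparison and $D-p(\tilde L)=\tau$ give the last assertion.

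If $\Delta>0$, the jobs of $X$ are early, and $s$ has tardiness at most $\tau$. Let $Z$ be the set of jobs of $\tilde L$ that are early in $\tilde S$. Each has lateness greater than $-\Delta$, so

$$T(\tilde S)\le w_s\tau+DU-G(\tilde L)+\Delta\,w(Z).$$

For $j\in Z\cap L$, the processing time after $j$ has increased by at most $p(Y)$. Its tardiness in $S(s,L)$ was therefore at most $p(Y)$. Lemma 11 gives $w(Z)\le w(Y)+2\ell\,w(Y)\le3H$, and comparison with the optimal value completes the proof. ∎

**Lemma 13** *Let $s$ and $U$ be such that some optimal pair $(s,L)$ has $w(L)=U$. Let $L'$ maximize $G$ among the subsets of $J\setminus\{s\}$ of weight $U$. Then $L$ can be chosen so that the profiles of $L$ and $L'$ differ by at most $R$ in every coordinate.*

**Proof.** Among the optimal pairs $(s,L)$ with $w(L)=U$, choose one minimizing $|L\setminus L'|$. An *exchange* is a pair of nonempty sets $X\subseteq L\setminus L'$ and $Y\subseteq L'\setminus L$ with $w(X)=w(Y)\le\omega^2$. For an exchange, define $\tilde L$ and $\Delta$ as in Lemma 12, and put $\tilde L'=(L'\setminus Y)\cup X$. Every exchange satisfies

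$$G(\tilde L)-G(L)<4H|\Delta| . \tag{5}$$

For $\Delta\ne0$, this follows from the inequality of Lemma 12. For $\Delta=0$, it follows from the last assertion of that lemma and the choice of $L$.

Put $e_j=W_j(L)-W_j(L')$ and $u_j=W_j(X)-W_j(Y)$. Then $e_0=e_n=0$ and $|u_j|\le H$. From (4) we obtain $\Delta=\sum_{j<n}\lambda_ju_j$ and

$$G(\tilde L)-G(L)=\sum_{j<n}\lambda_ju_j(e_j-u_j)+\big(G(L')-G(\tilde L')\big). \tag{6}$$

The last term is nonnegative by the choice of $L'$.

*First we show that $|e_j|<6H$ for all $j$.* Suppose that $e_t\ge6H$. Let $t_1<t<t_2$ be the nearest indices on either side of $t$ at which $e_j<5H$. The jobs of $L\setminus L'$ in $(t_1,t]$ have total weight greater than $H\ge\omega^2$, so there are at least $\omega$ of them. The same holds for the jobs of $L'\setminus L$ in $(t,t_2]$. Lemma 2 gives an exchange with $X\subseteq(t_1,t]$ and $Y\subseteq(t,t_2]$.

For this exchange $u_j\ge0$, and $u_j>0$ only if $t_1<j<t_2$, where $e_j\ge5H$. Hence $u_j(e_j-u_j)\ge4H|u_j|$ for all $j$, and (6) contradicts (5). If $e_t\le-6H$, apply the same argument to $-e$. It gives an exchange with $Y$ before $X$, for which $u_j\le0$ and again $u_j(e_j-u_j)\ge4H|u_j|$. This is the same contradiction.

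*Next we show that $L\setminus L'$ has fewer than $32H$ jobs of any one weight.* Otherwise, take from the jobs of that weight in $L\setminus L'$ four successive blocks $F_1,F_2,F_3,F_4$, in index order, of sizes $17H$, $\omega$, $13H$ and $\omega$. Across the index range spanned by $F_3$, the value $e_j$ increases by less than $12H$. This range therefore contains jobs of $L'\setminus L$ of total weight greater than $H$, and hence at least $\omega$ of them. Lemma 2 gives an exchange with $X\subseteq F_2$ and $Y$ in this range. Then $u_j\ge0$ and $\Delta\ge0$, and

$$\sum_{j<n}\lambda_ju_j(e_j-u_j)\ge-7H\Delta . \tag{7}$$

Choose $X'\subseteq F_4$ with $|X'|=|X|$. Since $w(X')=w(Y)$ and $X'$ follows $Y$ in Smith's order, we have $p(X')\ge p(Y)$. In the sequence $\tilde L'$, replace the jobs of $X$ by those of $X'$, keeping the positions. Each replacement keeps the weight and does not decrease the processing time. If $f$ is the last job of $F_1$, each affected position is preceded by weight at least

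$$W_f(L')=W_f(L)-e_f>11H .$$

The sum, over all positions, of processing time multiplied by preceding weight thus rises from $G(\tilde L')$ by at least $11H(p(X')-p(X))\ge11H\Delta$. Restoring Smith's order cannot decrease this sum, because each pair of jobs then contributes $\max\{w_ip_j,w_jp_i\}$. The resulting set has weight $U$ and avoids $s$, so

$$G(L')\ge G\big((L'\setminus Y)\cup X'\big)\ge G(\tilde L')+11H\Delta .$$

With (6) and (7), this gives $G(\tilde L)-G(L)\ge4H\Delta$, contradicting (5).

It follows that $w(L'\setminus L)=w(L\setminus L')\le32H\omega^2=R$. Both differences therefore contain at most $R$ jobs. ∎

By Lemmas 9 and 13, step 3 examines an optimal schedule. Steps 0–2 take $\mathrm O(nW)$ time for each $s$. For each $s$ and $U$, step 3 evaluates at most $(2R+1)^h$ schedules, each in $\mathrm O(n)$ time.

**Theorem 14** *An optimal schedule can be found in $\mathrm O\big(n^2W(65\,\omega^4\ell)^h\big)$ time, where $\ell=\lfloor\log_2P\rfloor+1$.* ∎

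Finally, a standard rounding removes $P$ from the running time. By (1), replacing $p_j$ by $\min\{p_j,D\}$ while keeping $D$ fixed changes the value of no schedule. Put $N=\lceil nW/\varepsilon\rceil$, and form an instance with the same weights and with

$$p'_j=\Big\lceil\frac ND\min\{p_j,D\}\Big\rceil,\qquad D'=N .$$

Its total processing time $P'$ lies between $N$ and $nN$, so its due date $P'-N$ is nonnegative. By (1), its objective $T'$ satisfies

$$\frac ND\,T(S)-nW\ \le\ T'(S)\ \le\ \frac ND\,T(S).$$

A schedule minimizing $T'$ thus exceeds the original optimum by at most $nWD/N\le\varepsilon D$. The last job of any schedule costs at least $D$, so this schedule is $(1+\varepsilon)$-approximate.

Solving the rounded instance by the algorithm of Lawler–Moore takes $\mathrm O(n^4W/\varepsilon)$ time, which already attains the exponent 1 in Theorem 8(a). Solving it by Theorem 14 instead, we have $\ell\le5\ln(2W/\varepsilon)$. This gives the first bound below. The second follows from $h\le\omega$, $W\le n\omega$, and the inequality $(\ln z)^h\le h!\,\delta^{-h}z^\delta$ for $z\ge1$.

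**Theorem 15** *A $(1+\varepsilon)$-approximate schedule can be found in*

$$\mathrm O\Big(n^2W\big(325\,\omega^4\ln(2W/\varepsilon)\big)^h\Big)$$

*time. For every fixed $\delta\in(0,1)$, this is $(2\omega)^{\mathrm O(h)}n^4\varepsilon^{-\delta}$, and hence $2^{\mathrm O(\omega\log(2\omega))}n^4\varepsilon^{-\delta}$.* ∎

## 5 Conclusion

Weighted tardiness with a common due date remains NP-hard with weights $1,\dots,n$. Under SETH, the best exponent of $1/\varepsilon$ for an approximation scheme is 1, whether the scheme must be strongly polynomial or may spend a factor $2^{\mathrm o(\sqrt W)}$ on the weights. With a factor $2^{\mathrm O(\sqrt W)}$, the dependence on $\varepsilon$ disappears.

In terms of the largest weight, a factor $\log\omega$ remains between the exponents in Theorems 8 and 15. We also leave open whether $\log P$ can be removed from Theorem 14, which would make the exact problem fixed-parameter tractable in $\omega$. Our lower bounds do not address the best exponent of $n$.

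## References

[1] Abboud, A., Bringmann, K., Hermelin, D. & Shabtay, D., SETH-based lower bounds for Subset Sum and Bicriteria Path, 2022, ACM Trans. Algorithms, 18, Article 6.

[2] Bringmann, K., Hermelin, D., Koana, T. & Shabtay, D., Generic swapping for Lawler–Moore speedups, 2026, arXiv:2604.13642.

[3] Goemans, M. X. & Williamson, D. P., Two-dimensional Gantt charts and a scheduling algorithm of Lawler, 2000, SIAM J. Discrete Math., 13, 281–294.

[4] Impagliazzo, R., Paturi, R. & Zane, F., Which problems have strongly exponential complexity?, 2001, J. Comput. System Sci., 63, 512–530.

[5] Jansen, K. & Kahler, K., On the complexity of scheduling problems with a fixed number of parallel identical machines, 2022, arXiv:2202.07932.

[6] Jansen, K., Land, F. & Land, K., Bounding the running time of algorithms for scheduling and packing problems, 2016, SIAM J. Discrete Math., 30, 343–366.

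[7] Kabasawa, T., Murata, K. & Shigeno, M., A note on FPTAS for single machine weighted tardiness problem with a common due date, 2008, Discussion Paper No. 1198, Department of Social Systems and Management, University of Tsukuba.

[8] Kacem, I., Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date, 2010, Discrete Appl. Math., 158, 1035–1040.

[9] Kellerer, H. & Strusevich, V. A., A fully polynomial approximation scheme for the single machine weighted total tardiness problem with a common due date, 2006, Theoret. Comput. Sci., 369, 230–238.

[10] Kianfar, K. & Moslehi, G., A note on "Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date", 2013, Discrete Appl. Math., 161 (13–14).

[11] Klein, K.-M., Polak, A. & Rohwedder, L., On minimizing tardy processing time, max-min skewed convolution, and triangular structured ILPs, 2023, Proc. ACM-SIAM Symposium on Discrete Algorithms.

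[12] Kolliopoulos, S. G. & Steiner, G., Approximation algorithms for minimizing the total weighted tardiness on a single machine, 2006, Theoret. Comput. Sci., 355, 261–273.

[13] Lawler, E. L. & Moore, J. M., A functional equation and its application to resource allocation and sequencing problems, 1969, Management Sci., 16, 77–84.

[14] Lee, C.-Y. & Uzsoy, R., A new dynamic programming algorithm for the parallel machines total weighted completion time problem, 1992, Oper. Res. Lett., 11, 73–75.

[15] Shwimer, J., On the N-job, one-machine, sequence-independent scheduling problem with tardiness penalties: a branch-bound solution, 1972, Management Sci., 18, B301–B313.

[16] Smith, W. E., Various optimizers for single stage production, 1956, Naval Res. Logistics Quart., 3, 59–66.

[17] Yuan, J., The NP-hardness of the single machine common due date weighted tardiness problem, 1992, Systems Sci. Math. Sci., 5, 328–333.
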